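# A SHARP RANDOM SAMPLING LAW FOR LAPLACIAN-REGULARIZED MATRIX COMPLETION ON EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a matrix of graph signals is completed with a Laplacian regularizer, one number governs both the contraction rate of the proximal gradient method and the worst-case recovery error. It is the smallest eigenvalue of the Laplacian plus the sampling mask. We determine the lower tail of this eigenvalue under independent sampling on every weighted graph, up to absolute constants in the eigenvalue and in the sampling intensity. The answer is a deterministic sum over disjoint vertex sets, which we call holes. No logarithmic factor is lost, and nothing is assumed about degrees, geometry or coherence. This gives matching necessary and sufficient sampling rates. It also shows that independent sampling is as good as any sampling scheme that tolerates a few failed sensors.

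**Index Terms**—matrix completion, signal processing on graphs, random sampling, grounded Laplacian, Lifshitz tails

## I. INTRODUCTION

In [1], Giménez-Febrer and Pagès-Zamora used the proximal gradient (PG) method to solve a matrix completion problem penalized by the nuclear norm and the Laplacian quadratic form, a combination also studied in [2], [3]. Their error bound assumes that the gradient step contracts by a factor $\gamma<1$, and it is proportional to $1/(1-\gamma)$. They point out that the number and position of the samples act only through $\gamma$, which is left undetermined. Hence the question of how many random entries a given graph requires remains open there.

The gap $1-\gamma$ is proportional to the smallest eigenvalue of a Laplacian plus a diagonal sampling matrix. Bounds and heuristics for designed sampling sets appear in [4], [5], [6]. For random sets, guarantees on general graphs such as [7] rest on the matrix Chernoff inequality [8], whose logarithmic factor is necessary on some graphs and spurious on others. The sharper inequalities in [9] remove that factor when each summand is polylogarithmically small, and the dimension-free theory in [10] concerns the norm of matrices with independent entries.

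Much more is known in Euclidean space and on lattices, where two mechanisms have been identified. Many small traps act like a constant potential given by their capacity [11], while rare empty regions produce the Lifshitz tail [12], [13]. The crossover between the two is studied in [14]. At a fixed trap density, isoperimetric methods reach more general groups and graphs [15]. To our knowledge, no two-sided estimate is available that is uniform over graphs and sampling rates.

In this paper, we prove such an estimate. We replace the random mask by an explicit deterministic potential, and call a vertex set a hole if switching off the potential there leaves an eigenvalue at most $\lambda$. We show that the probability of an eigenvalue of order $\lambda$ or less is given by the expected number of unsampled holes in the worst *disjoint* family. A graph may have exponentially many overlapping holes, so a union bound cannot give this. Instead, we let the samples appear and disappear in time, expand in Poisson chaos, and control the coupling between chaos levels with a Hardy inequality.

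Section II describes the model and defines holes. Section III proves the sampling law and its consequences for matrix completion. Section IV evaluates the law on several graphs.

## II. RANDOM SAMPLING OF GRAPH SIGNALS

Let $\boldsymbol L$ be the Laplacian of an undirected graph with nonnegative weights on a set $\mathcal V$ of $N$ vertices. The columns of $\boldsymbol Y\in\mathbb R^{N\times L}$ are signals on this graph. We observe $\boldsymbol M=\boldsymbol Y^\Omega+\boldsymbol\Delta$, where $(\cdot)^\Omega$ sets the entries outside $\Omega$ to zero and the noise $\boldsymbol\Delta$ is supported on $\Omega$. With $\mathcal L(\boldsymbol X)=\mathrm{Tr}(\boldsymbol X^T\boldsymbol L\boldsymbol X)$, $\alpha>0$ and $\beta\ge0$, the estimator and the PG iteration of [1] are

$$\hat{\boldsymbol Y}=\arg\min_{\boldsymbol X}\ \tfrac12\|\boldsymbol X^\Omega-\boldsymbol M\|_F^2+\beta\|\boldsymbol X\|_*+\alpha\mathcal L(\boldsymbol X),\tag{1}$$

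$$\boldsymbol X_k=\mathcal S_{t\beta}\big(\boldsymbol X_{k-1}-t(\boldsymbol X_{k-1}^\Omega-\boldsymbol M+2\alpha\boldsymbol L\boldsymbol X_{k-1})\big).\tag{2}$$

Here $\mathcal S_{t\beta}$ is singular value shrinkage, and we take $0<t\le(1+2\alpha\|\boldsymbol L\|)^{-1}$.

For $S\subseteq\mathcal V$, let $\boldsymbol D_S$ be its diagonal indicator matrix. If $S_l$ is the set of vertices observed in column $l$, define

$$\mu(S)=\lambda_{\min}(2\alpha\boldsymbol L+\boldsymbol D_S),\qquad \mu(\Omega)=\min_l\mu(S_l).$$

Assumption 1 in [1] requires $\|(\boldsymbol I-2\alpha t\boldsymbol L)\boldsymbol X-t\boldsymbol X^\Omega\|_F\le\gamma\|\boldsymbol X\|_F$ for all $\boldsymbol X$. This map acts on each column separately, so the best constant is

$$\gamma=1-t\mu(\Omega).\tag{3}$$

We sample with *intensities* $p=(p_v)_{v\in\mathcal V}$, $p_v>0$. This means that each entry $(v,l)$ is observed independently with probability $1-e^{-p_v}$. We write $\mathbb P_p$ for this law, and call $p(H)=\sum_{v\in H}p_v$ the *cost* of a set $H$. The union of $j$ independent samples has intensity $jp$, and $\mu(S)$ increases with $S$. Therefore

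$$\mathbb P_{jp}(\mu(S)\le x)\le\mathbb P_p(\mu(S)\le x)^j.\tag{4}$$

### A. Holes

Replacing $\boldsymbol D_S$ by its mean overstates the value of a sample, because a signal can dip near the sampled vertex. The appropriate weight at level $\lambda>0$ is

$$w_v=\frac{p_v}{1+p_v+R_v(\lambda)},\qquad R_v(\lambda)=\big[(2\alpha\boldsymbol L+\lambda\boldsymbol I)^{-1}\big]_{vv}.$$

**Definition 1.** *A possibly empty set $H\subseteq\mathcal V$ is a $(p,\lambda)$-hole if some unit vector $\boldsymbol x$ satisfies*

$$2\alpha\,\boldsymbol x^T\boldsymbol L\boldsymbol x+\sum_{v\notin H}w_v\,x(v)^2\le\lambda .$$

*The hole sum is*

$$Z(p,\lambda)=\max\sum_i e^{-p(H_i)},$$

*where the maximum is over families of distinct, pairwise disjoint holes.*

The function $Z$ is nonincreasing in $p$. It is nondecreasing in $\lambda$, since $\lambda R_v(\lambda)$ is.

### B. Network formulation

In the proofs it is convenient for a sample to force a signal to vanish. A *network* consists of:

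- a finite set $U$ with symmetric conductances $c_{uv}\ge0$ and Laplacian $K$;
- masses $m_u\ge0$, with positive total on each connected component;
- a set of *sites* $U_0\subseteq U$, with intensities $p_v>0$.

Samples and holes are subsets of $U_0$. Fix $\lambda>0$ and put

$$\mathcal E(f)=f^TKf,\qquad \langle f,g\rangle=\sum_u m_uf(u)g(u),\qquad \|f\|^2=\langle f,f\rangle,$$

$$\mathcal E_\lambda(f)=\mathcal E(f)+\lambda\|f\|^2,\qquad K_\lambda=K+\lambda\,\mathrm{diag}(m),\qquad G=K_\lambda^{-1}.$$

For a potential $y\ge0$, write $y[f]=\sum_u y_uf(u)^2$ and

$$\nu(S,y)=\inf\{\mathcal E(f)+y[f]:\ \|f\|=1,\ f=0\text{ on }S\}.$$

For $B\subseteq U_0$, let $W^B$ be the potential equal to $p_v/G_{vv}$ on $B$ and to zero elsewhere. A set $H$ is a hole of the network if $\nu(\emptyset,W^{U_0\setminus H})\le\lambda$, and $Z$ is defined as before.

Our problem is a special case. Multiply the edge weights by $2\alpha$ and give each $v\in\mathcal V$ mass one. Attach to $v$ a massless site $v'$, of intensity $p_v$, by an edge of conductance one. Identifying $v'$ with $v$, we have $\nu(S,0)=\mu(S)$. Moreover $G_{v'v'}=1+R_v(\lambda)$, and

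$$\min_z\Big\{(x-z)^2+\frac{p_v}{1+R_v(\lambda)}z^2\Big\}=w_vx^2 .$$

Thus the two notions of hole agree. Taking instead $U=U_0=\mathcal V$ with unit masses gives the grounded Laplacian of [5], [6].

## III. CONTRACTION AND ERROR ANALYSIS

We first establish five lemmas. The first one collects standard facts about Dirichlet forms on graphs [16].

**Lemma 1.** *In any network the following hold.*

*(a) For $y\ge0$, delete from $K_\lambda+\mathrm{diag}(y)$ the rows and columns in $S$. The inverse, padded with zeros, lies entrywise between $0$ and $G$.*

*(b) Both $\mathcal E(|f|)$ and $\mathcal E(f_+)$ are at most $\mathcal E(f)$, and $\mathcal E_\lambda(\max(f,g))\le\mathcal E_\lambda(f)+\mathcal E_\lambda(g)$.*

*(c) For all $f$ and $h$,*

$$\mathcal E_\lambda(fh)=\sum_{\{u,v\}}c_{uv}h(u)h(v)(f(u)-f(v))^2+\sum_u f(u)^2h(u)(K_\lambda h)(u).$$

*(d) For every vector $n\ge0$ and every $f$,*

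$$\sum_{v:\,n_v>0}\frac{n_v}{(Gn)_v}f(v)^2\le\mathcal E_\lambda(f).$$

*Proof.* The matrices in (a) are positive definite with nonpositive off-diagonal entries. Expanding their inverses in Neumann series around the diagonal and comparing terms proves (a). Parts (b) and (c) are checked edge by edge. For (d), apply (c) to $f/h$ and $h=G(n+\epsilon\mathbf 1)>0$, drop the first sum, and let $\epsilon\to0$. □

By (b), minimizers in the definition of $\nu$ can be taken nonnegative, and we always do so. The next lemma shows that an unsampled hole is likely to produce a small eigenvalue.

**Lemma 2.** *Let $H$ be a hole. Let $S\subseteq U_0\setminus H$ be a random set, with any joint law, such that $\mathbb P(v\in S)\le p_v/8$ for all $v$. Then $\mathbb P(\nu(S,0)\le9\lambda)\ge1/2$.*

*Proof.* Take $f\ge0$ with $\|f\|=1$ and $\mathcal E(f)+W^{U_0\setminus H}[f]\le\lambda$. The variable $\xi=\sum_{v\in S}f(v)^2/G_{vv}$ has mean at most $\lambda/8$, so $\xi\le\lambda/4$ with probability at least $1/2$.

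On this event, let $g$ be the pointwise maximum of the functions $f(v)Ge_v/G_{vv}$ over $v\in S$, with $g=0$ if $S$ is empty. Since $\mathcal E_\lambda(Ge_v)=G_{vv}$, Lemma 1(b) gives $\mathcal E_\lambda(g)\le\xi\le\lambda/4$. The function $(f-g)_+$ vanishes on $S$. Its norm is at least $1-\|g\|\ge1/2$, and its energy is at most $(\sqrt\lambda+\sqrt\lambda/2)^2=9\lambda/4$. □

The converse takes three steps. **In Lemmas 3–5, all masses are positive, and $B\subseteq U_0$ and $s>0$ are such that every hole disjoint from $B$ has cost at least $s$.**

For a vector $n$ of nonnegative integers indexed by $U_0$, put $|n|=\sum_v n_v$. Define a weakened potential, equal to zero outside $U_0$, by

$$y^n_v=\frac{p_v}{G_{vv}}\quad(v\in B),\qquad y^n_v=\frac{p_v}{G_{vv}+(Gn)_v}\quad(v\in U_0\setminus B).$$

**Lemma 3.** *If $4|n|<s$, then $\nu(\emptyset,y^n)\ge\lambda/30$.*

*Proof.* Write $y=y^n$ and $\nu=\nu(\emptyset,y)$, and let $\phi=(K_\lambda+\mathrm{diag}(y))^{-1}y$. Then $\mathbf 1-\phi=(K_\lambda+\mathrm{diag}(y))^{-1}\lambda m$, so $0\le\phi\le1$ by Lemma 1(a). Also $K_\lambda\phi=y(\mathbf 1-\phi)$ entrywise, whence

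$$\sum_v y_v(1-\phi(v))(Gn)_v=n^T\phi\le|n|.\tag{5}$$

Let

$$H=\{v\in U_0\setminus B:\ \phi(v)<1/2,\ (Gn)_v>G_{vv}\}.$$

Each $v\in H$ contributes at least $p_v/4$ to (5). Hence $p(H)\le4|n|<s$, and $H$ is not a hole.

Let $f\ge0$ attain $\nu$. By Lemma 1(c),

$$\mathcal E_\lambda(f\phi)\le\mathcal E(f)+\sum_v y_v\phi(v)(1-\phi(v))f(v)^2\le\nu .$$

Thus $\tilde f=(f-2f\phi)_+$ satisfies $\mathcal E(\tilde f)\le9\nu$ and $\|\tilde f\|\ge1-2\sqrt{\nu/\lambda}$. At every site $v\notin H$, either $\tilde f(v)=0$ or $p_v/G_{vv}\le2y_v$. Since $0\le\tilde f\le f$, this gives $W^{U_0\setminus H}[\tilde f]\le2\nu$.

Because $H$ is not a hole, $\lambda\|\tilde f\|^2\le11\nu$. Therefore $1\le(2+\sqrt{11})\sqrt{\nu/\lambda}$, and $(2+\sqrt{11})^2<30$. □

The next lemma is the core of the argument. It says that a signal cannot adapt to the samples unless it changes quickly when samples are added.

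**Lemma 4.** *Let $\eta=(\eta_v)_{v\in U_0}$ be independent Poisson variables with means $\rho_v=120p_v$, and let $\kappa=\lambda/(15s)$. For every family of functions $F_\eta\in\mathbb R^U$ with finitely many nonzero members,*

$$\mathbb E\Big[\mathcal E(F_\eta)+W^B[F_\eta]+\sum_{v\in U_0}\frac{\eta_vF_\eta(v)^2}{120\,G_{vv}}+\kappa\sum_{v\in U_0}\rho_v\|F_{\eta+e_v}-F_\eta\|^2\Big]\ge\frac{\lambda}{120}\,\mathbb E\|F_\eta\|^2.\tag{6}$$

*Proof.* We use the Poisson chaos expansion [17]. The products $C_n(\eta)$ of normalized Charlier polynomials form an orthonormal basis for the law of $\eta$, and

$$C_n(\eta+e_v)-C_n(\eta)=\sqrt{n_v/\rho_v}\;C_{n-e_v}(\eta).$$

Expand $F_\eta=\sum_nf_nC_n(\eta)$ with $f_n\in\mathbb R^U$. By Parseval's identity, the first, second and fourth terms on the left of (6) add up to

$$\sum_n\Big(\mathcal E(f_n)+W^B[f_n]+\kappa|n|\,\|f_n\|^2\Big).$$

For the third term, the Poisson identity $\mathbb E[\eta_v\Psi(\eta)]=\rho_v\mathbb E\,\Psi(\eta+e_v)$ gives

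$$\mathbb E\big[\eta_vF_\eta(v)^2\big]=\sum_n\Big(\sqrt{\rho_v}\,f_n(v)+\sqrt{n_v+1}\,f_{n+e_v}(v)\Big)^2 .$$

These summands are nonnegative. In the one indexed by $n$, we may therefore lower the coefficient $1/G_{vv}$ to

$$\frac1{G_{vv}+(Gn)_v}=\frac1{(G(n+e_v))_v}.$$

Next, apply $(a+b)^2\ge a^2/2-b^2$, and shift the index from $n+e_v$ to $n$ in the negative part. All the series converge absolutely. The third term is then at least

$$\sum_n\Bigg(\frac12\sum_{v\in U_0}\frac{p_vf_n(v)^2}{G_{vv}+(Gn)_v}-\frac1{120}\sum_{v:\,n_v>0}\frac{n_vf_n(v)^2}{(Gn)_v}\Bigg).$$

By Lemma 1(d), the last inner sum is at most $\mathcal E_\lambda(f_n)$. Hence the left side of (6) is at least

$$\sum_n\Big(\tfrac12\big(\mathcal E(f_n)+y^n[f_n]\big)+\big(\kappa|n|-\tfrac{\lambda}{120}\big)\|f_n\|^2\Big).$$

If $4|n|<s$, Lemma 3 bounds the first part of the summand below by $\lambda\|f_n\|^2/60$. Otherwise $\kappa|n|\ge\lambda/60$. In both cases the summand is at least $\lambda\|f_n\|^2/120$. □

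From now on, $C=4\cdot10^5$ and $\theta=\lambda/240$.

**Lemma 5.** *Let $S$ have intensity $Cp$. Let $f_S\ge0$ attain $\nu(S,W^B)$ if this value is below $\theta$, and let $f_S=0$ otherwise. Then, for every $v$,*

$$\mathbb E\,f_S(v)^2\le1.01\,\lambda\,e^{-200s}\,G_{vv}.$$

*Proof.* Let $(x_a)_{a\ge0}$ be the random walk that jumps from $u$ to $u'$ at rate $c_{uu'}/m_u$. Let $T^S_a$ be its semigroup when it is killed at rate $W^B_u/m_u$ and on hitting $S$. This semigroup is self-adjoint for $\langle\cdot,\cdot\rangle$, and its quadratic form is $\mathcal E+W^B$ on functions vanishing on $S$. Put $\tau=48000\,s/\lambda$. We claim that

$$\mathbb E\langle g,T^S_\tau g\rangle\le e^{-400s}\|g\|^2\qquad\text{for all }g\ge0.\tag{7}$$

To prove this, we let the samples evolve, as in dynamical percolation [18]. Particles are born at site $u$ at rate $\kappa\rho_u$, and each particle dies at rate $\kappa$. Their counts $\eta(a)$ start from the stationary law, which is the Poisson law of Lemma 4, and are independent of the walk.

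The number of particles present at $u$ at some time in $[0,\tau]$ is Poisson with mean

$$\rho_u(1+\kappa\tau)=120\cdot3201\,p_u\le Cp_u,$$

independently over sites. We may therefore couple $S$ so that it contains every site occupied during $[0,\tau]$. A walk that avoids $S$ then meets no particle.

Let $\mathcal T_a$ be the semigroup of the pair $(x_a,\eta(a))$ killed at rate

$$\frac1{m_u}\Big(W^B_u+\frac{\eta_u}{120\,G_{uu}}\Big),$$

where $\eta_u=0$ outside $U_0$. By the coupling and the Feynman–Kac formula, the left side of (7) is at most $\langle g\otimes1,\mathcal T_\tau(g\otimes1)\rangle$. This inner product is taken under the product of $m$ and the Poisson law.

The pair is reversible for that measure, and its quadratic form is the left side of (6). If it is also killed when $\eta$ leaves a fixed finite set, Lemma 4 bounds the norm of its semigroup at time $\tau$ by $e^{-\lambda\tau/120}=e^{-400s}$. Enlarging the finite set and using monotone convergence proves (7).

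Now suppose $f_S\ne0$, and let $\nu<\theta$ be its eigenvalue. Outside $S$ we have

$$(K_\lambda+\mathrm{diag}(W^B))f_S=(\lambda+\nu)\,\mathrm{diag}(m)f_S .$$

With $g=Ge_v$, Lemma 1(a) gives $f_S(v)\le(\lambda+\theta)\langle g,f_S\rangle$. By the spectral theorem,

$$\langle g,f_S\rangle^2\le e^{\theta\tau}\langle g,T^S_\tau g\rangle=e^{200s}\langle g,T^S_\tau g\rangle .$$

Finally, $\lambda\|g\|^2\le\mathcal E_\lambda(g)=G_{vv}$ and $(\lambda+\theta)^2\le1.01\lambda^2$. Taking expectations and using (7) completes the proof. □

We can now state the main result.

**Theorem 1.** *For every weighted graph, all $\alpha,\lambda>0$ and all intensities $p$,*

$$\mathbb P_{Cp}\big(\mu(S)\le\lambda/500\big)\le Z(p,\lambda),\tag{8}$$

$$\mathbb P_{p/32}\big(\mu(S)\le9\lambda\big)\ge\min\{Z(p,\lambda),\,1/2\},\tag{9}$$

*where $C=4\cdot10^5$. The same bounds hold for $\nu(S,0)$ in every network.*

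*Proof.* We work in a network and write $Z=Z(p,\lambda)$.

*Lower bound.* Let $\{H_i\}$ attain $Z$, and sample with intensity $p/8$. Put $q_i=e^{-p(H_i)/8}$ and $q=\sum_iq_i\ge Z$. Let $E_i$ be the event that $S\cap H_i=\emptyset$ and $\nu(S,0)\le9\lambda$.

Lemma 2, applied conditionally on $S\cap H_i=\emptyset$, gives $q_i/2\le\mathbb P(E_i)\le q_i$. Disjointness gives $\mathbb P(E_i\cap E_j)\le q_iq_j$ for $i\neq j$. With $z=\min\{Z,1/2\}$, the second moment inequality yields

$$\mathbb P\Big(\bigcup_iE_i\Big)\ge\frac{(q/2)^2}{q+q^2}\ge\frac z6\ge z^4 .$$

Inequality (4) also holds for $\nu(S,0)$, and applying it with $j=4$ gives (9).

*Upper bound with positive masses.* We may assume $Z<1$, so that every hole is nonempty. Start with $B_0=\emptyset$. As long as some hole is disjoint from $B_{i-1}$, let $H_i$ be one of least cost $s_i$, and put $B_i=B_{i-1}\cup H_i$. If the process stops after $J$ steps, then $\sum_{i\le J}e^{-s_i}\le Z$.

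Let $S$ have intensity $Cp$, and put $\nu_i=\nu(S,W^{B_i})$. Since $U_0\setminus B_J$ is not a hole, $\nu_J>\lambda$ for every $S$.

Let $f_S$ be the function of Lemma 5 for $B=B_{i-1}$ and $s=s_i$. When $\nu_{i-1}<\theta$, it is a test function for $\nu_i$. In all cases, therefore,

$$\min\{\nu_i,\theta\}-\min\{\nu_{i-1},\theta\}\le\sum_{v\in H_i}\frac{p_v}{G_{vv}}f_S(v)^2 .$$

By Lemma 5 and the bound $xe^{-199x}\le1/(199e)$, the right side has mean at most

$$1.01\,\lambda\,s_ie^{-200s_i}\le\frac{\lambda}{500}\,e^{-s_i}.$$

Summing over $i$, we obtain

$$\mathbb E\big[\theta-\min\{\nu(S,0),\theta\}\big]\le\frac{\lambda Z}{500}.$$

Since $\theta-\lambda/500\ge\lambda/500$, Markov's inequality gives (8).

*Upper bound in general.* Add $\epsilon>0$ to every mass. This can only decrease $\nu(S,0)$. A set $H$ fails to be a hole exactly when the form $\mathcal E+W^{U_0\setminus H}-\lambda\|\cdot\|^2$ is positive definite. This form is continuous in $\epsilon$ and there are finitely many sets, so no new hole appears for small $\epsilon$. Hence $Z$ does not increase, and the previous case applies. □

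Theorem 1 says that, up to constants, the only obstruction to a large eigenvalue is a disjoint family of holes, one of which is likely to be missed. The size of the graph does not appear. The theorem also covers the row and column regularizer of [2], by treating the whole matrix as one signal on the Cartesian product of the two graphs.

We now return to the $L$ columns. Define the deterministic level

$$\lambda_*=\lambda_*(p)=\inf\{\lambda>0:\ Z(p,\lambda)>1/(2L)\}.$$

For $r\ge1$ and $\delta>0$, let $\mathcal C$ be the class of pairs $(\boldsymbol Y,\boldsymbol\Delta)$ with $\mathrm{rank}\,\boldsymbol Y\le r$ and $\|\boldsymbol\Delta\|_F^2+2\alpha\mathcal L(\boldsymbol Y)\le\delta^2$.

**Theorem 2.** *For every graph and every $L\ge1$, the following hold.*

*(a) Suppose $\lambda_*>0$. At intensity $2Cp$, with probability at least $1-1/(4L)$, we have $\gamma\le1-t\lambda_*/500$ and, simultaneously over $\mathcal C$,*

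$$\|\boldsymbol X_k-\boldsymbol Y\|_F\le\delta\sqrt{\frac{500}{\lambda_*}}+\frac{500\,\beta\sqrt r}{\lambda_*}+e^{-kt\lambda_*/500}\,\|\boldsymbol X_0-\hat{\boldsymbol Y}\|_F .$$

*(b) At intensity $p/64$, with probability at least $1-e^{-\sqrt{L/2}}$, we have $\gamma\ge1-9t\lambda_*$, and every estimator has worst-case error at least $\delta/(3\sqrt{\lambda_*})$ over $\mathcal C$.*

*Proof.* (a) For $\lambda<\lambda_*$, inequalities (8) and (4) show that a column has $\mu(S_l)\le\lambda/500$ with probability at most $(2L)^{-2}$. Take a union bound over columns and let $\lambda\uparrow\lambda_*$. Then $\mu:=\mu(\Omega)\ge\lambda_*/500$ with the stated probability, and (3) bounds $\gamma$. Shrinkage is nonexpansive and $\hat{\boldsymbol Y}$ is a fixed point of (2), so

$$\|\boldsymbol X_k-\hat{\boldsymbol Y}\|_F\le\gamma^k\|\boldsymbol X_0-\hat{\boldsymbol Y}\|_F .$$

Put $\boldsymbol E=\hat{\boldsymbol Y}-\boldsymbol Y$ and $\omega^2=\|\boldsymbol E^\Omega\|_F^2+2\alpha\mathcal L(\boldsymbol E)\ge\mu\|\boldsymbol E\|_F^2$. The optimality condition of (1) reads

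$$\boldsymbol E^\Omega+2\alpha\boldsymbol L\boldsymbol E=\boldsymbol\Delta-2\alpha\boldsymbol L\boldsymbol Y-\beta\boldsymbol\Gamma,\qquad\boldsymbol\Gamma\in\partial\|\hat{\boldsymbol Y}\|_* .$$

The nuclear norm has a subgradient at $\boldsymbol Y$ of Frobenius norm at most $\sqrt r$. By monotonicity of subgradients, $\mathrm{Tr}(\boldsymbol\Gamma^T\boldsymbol E)\ge-\sqrt r\|\boldsymbol E\|_F$. Taking the inner product with $\boldsymbol E$ and applying the Cauchy–Schwarz inequality gives $\omega^2\le\delta\omega+\beta\sqrt r\,\omega/\sqrt\mu$. Hence $\|\boldsymbol E\|_F\le\delta/\sqrt\mu+\beta\sqrt r/\mu$.

(b) For $\lambda>\lambda_*$, inequalities (9) and (4) show that each column has $\mu(S_l)\le9\lambda$ with probability at least $(2L)^{-1/2}$. The columns are independent, so letting $\lambda\downarrow\lambda_*$ gives $\mu\le9\lambda_*$ with the stated probability.

The error bound is the classical two-point argument of optimal recovery [19]. Let $\boldsymbol X$ contain a unit eigenvector for $\mu$ in the worst column, and zeros elsewhere. The two pairs

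$$\boldsymbol Y=\pm\delta\boldsymbol X/\sqrt\mu,\qquad\boldsymbol\Delta=-\boldsymbol Y^\Omega$$

belong to $\mathcal C$, and both give $\boldsymbol M=\boldsymbol 0$. Any estimator errs by at least $\delta/\sqrt\mu$ on one of them. If $\mu=0$, the scale is arbitrary and the error is unbounded. □

Thus, up to constant factors in the intensity, $1-\gamma$ has order $t\lambda_*$ and the best worst-case error has order $\delta/\sqrt{\lambda_*}$. The PG attains that error when $\beta\le\delta\sqrt{\lambda_*/r}$. The initial point, such as the one proposed in [1], affects the resulting iteration bound only through a logarithm. When $L\ge N$, only the cheapest hole matters, and the condition is that every hole have cost at least of order $\log L$.

Since Lemma 2 allows any joint law, we can also compare independent sampling with designed schemes, such as rotating sensor schedules or determinantal samples.

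**Corollary 1.** *Suppose that for every set $H$ of failed vertices with $p(H)\le\log(NL)$ there is a random set $S\subseteq\mathcal V\setminus H$, with any joint law, such that*

$$\mathbb P(v\in S)\le p_v\ \text{ for all }v,\qquad\mathbb P(\mu(S)>9\lambda)>1/2 .$$

*Then independent sampling at intensity $8Cp$ gives $\mu(\Omega)>\lambda/500$ with probability at least $1-(NL)^{-7}$.*

*Proof.* By Lemma 2, no such $H$ is an $(8p,\lambda)$-hole. Hence $Z(8p,\lambda)\le N(NL)^{-8}$. Apply (8) to each column. □

## IV. EXAMPLES

In this section all vertices have the same intensity $p\le1$, and $L\ge N\ge2$. Let $\Lambda(a)$ be the minimum of $2\alpha\,\boldsymbol x^T\boldsymbol L\boldsymbol x$ over unit vectors with at most $a$ nonzero entries, with $\Lambda(a)=\infty$ for $a<1$.

On a vertex-transitive graph, $R_v(\lambda)=R(\lambda)$ does not depend on $v$, and the law separates into the two mechanisms of Section I. Put

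$$\lambda_0(p)=\inf\{\lambda>0:\ \lambda(1+R(\lambda))\ge p\},\qquad h(p)=\min\Big\{\lambda_0(p),\ \Lambda\Big(\frac{\log L}p\Big)\Big\}.$$

**Corollary 2.** *On every vertex-transitive graph, $\lambda_*(p)\le h(p)\le8\lambda_*(64p)$.*

*Proof.* If $\lambda>\lambda_0(p)$, then $w_v\le\lambda$, and the constant vector shows that the empty set is a hole. If $\lambda>\Lambda(p^{-1}\log L)$, the support of a minimizer is a hole of cost at most $\log L$. This proves the first inequality.

Now let $0<\lambda<h(p)/8$. Then $\lambda(1+R(\lambda))<p$, and $\lambda<1/8$ because $\lambda_0(p)\le p$. At intensity $64p$ we thus have

$$\frac1{w_v}=1+\frac{1+R(\lambda)}{64p}<\frac1{7\lambda}.$$

If a unit vector $\boldsymbol x\ge0$ witnesses a hole $H$, it follows that $\sum_{v\in H}x(v)^2\ge6/7$. The vector $(\boldsymbol x-\tfrac12|H|^{-1/2}\mathbf 1)_+$ has at most $4|H|$ nonzero entries and energy at most $\lambda$. Its squared norm is at least $(\sqrt{6/7}-1/2)^2>1/8$. Hence $\Lambda(4|H|)\le8\lambda<h(p)$, which forces $4p|H|>\log L$. Therefore $Z(64p,\lambda)\le NL^{-16}\le1/(2L)$. □

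Take unit weights, $2\alpha=1$ and $4N^{-1}\log L\le p\le1/2$. The standard resolvent and Faber–Krahn estimates give the following orders, with constants depending on the dimension, or on the degree and spectral gap.

| Graph | $\lambda_0(p)$ | $\Lambda(a)$, $1\le a\le N/2$ | $h(p)$ |
|---|---|---|---|
| Cycle | $p^2$ | $a^{-2}$ | $(p/\log L)^2$ |
| Two-dimensional torus | $p/\log(1/p)$ | $a^{-1}$ | $p/\log L$ |
| Torus of dimension $d\ge3$ | $p$ | $a^{-2/d}$ | $\min\{p,(p/\log L)^{2/d}\}$ |
| Transitive expander | $p$ | $1$ | $p$ |

The rows for tori agree with the classical scalings in [11]–[13]. The logarithm is unavoidable on planar grids. It disappears on expanders, and in dimension $d\ge3$ once $p\le(\log L)^{-2/(d-2)}$.

On irregular graphs the two mechanisms do not separate, which is why Definition 1 combines them. Take $2\alpha=1$ and a clique of $b$ hubs with unit weights. Add $n\ge b$ leaves, each joined to every hub with weight $1/(nb)$. Let $p=(\log L)/(2b)\le1/4$, and write $Q=\boldsymbol x^T(\boldsymbol L+\boldsymbol D_S)\boldsymbol x$.

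Suppose that $S$ contains a hub, or that $\boldsymbol x$ vanishes on half of the leaves. In either case the mean of $x^2$ over the hubs is at most $2Q$. Comparing each leaf with the hubs then gives $\|\boldsymbol x\|_2^2\le8nQ$. Thus $\Lambda(n/2)\ge1/(8n)$, and each column has $\mu(S_l)\ge1/(8n)$ with probability at least $1-L^{-1/2}$.

However, with probability at least $1-e^{-\sqrt L/2}$, some column misses all the hubs and contains at most $2pn$ leaves. The indicator of its unobserved vertices gives $\mu(\Omega)\le4p/n$. This is smaller than both of the previous values by a factor of order $p$. The hubs form a hole although they carry almost none of the signal when $n\gg b$.

In conclusion, the contraction constant assumed in [1] is determined on every graph by the hole sum, and so is the sampling rate needed for uniformly stable recovery. The numerical constants have not been optimized, and we do not claim that $Z$ can be computed efficiently in general. Like the assumption in [1], Theorem 2 is uniform over all matrices once the mask is drawn. A fixed incoherent matrix may be recoverable from fewer entries.
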